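# The Purity Dimension: Instance-Optimal Bounds on Interactive Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive clustering in the model of Balcan and Blum, where a learner proposes clusterings and a teacher answers each one by asking for a cluster to be split or for two clusters to be merged. Lelkes and Reyzin asked which parameter of a class determines the number of requests needed. We introduce the *purity dimension* and show that it equals this number up to a factor of 6, for every class and for both deterministic and randomized learners. We deduce that every class $\mathcal H$ of $k$-clusterings requires $\Omega(\log|\mathcal H|/\log k)$ requests. For constant $k$, the known halving algorithm is therefore optimal up to a constant on every class. The same dimension governs the agnostic setting, where some requests are wrong. Finally, we let the teacher merge clusters that agree only on an $\eta$-fraction of their points, for a constant $\eta\in(1/2,1)$. This can raise the cost exponentially. We characterize the worst case over data sets, up to a square and logarithmic factors, by the purity dimension together with one further parameter.

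## 1 Introduction

A data set can usually be clustered in many reasonable ways, and the right one depends on the user. Users can rarely write down the clustering they want, but they can often criticize one that is shown to them. Someone sorting news articles can see that one folder mixes unrelated stories, or that two folders cover the same topic.

Balcan and Blum (2008) turned this observation into a query model. The target is an unknown partition of $m$ points, taken from a known class $\mathcal H$. In each round the learner proposes a partition. Unless it is the target, the teacher returns a *split request*, naming a proposed cluster that meets several target clusters, or a *merge request*, naming two proposed clusters that lie in one target cluster. A split request does not say how the cluster should be divided. The teacher chooses among the valid requests adversarially.

The general upper bounds in this model count hypotheses. When the target consists of $k$ clusters from a concept class $\mathcal C$, Balcan and Blum showed that $O(k^3\log|\mathcal C|)$ requests suffice. Awasthi and Zadeh (2010) improved this to $O(k\log|\mathcal C|)$, and Emamjomeh-Zadeh and Kempe (2017) obtained $\log_2|\mathcal H|$ within a general framework.

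These results do not say how many requests a given class requires. For equivalence queries, that question is answered by the Littlestone dimension (Littlestone, 1988), which can be far smaller than the logarithm of the class size. Lelkes and Reyzin (2015) asked for a parameter that characterizes, or at least bounds from below, the number of requests needed to cluster a class. This paper answers their question.

### 1.1 Our Results and Techniques

**An instance-optimal bound through the purity dimension.** Call a set of points *pure* if it lies inside one target cluster. Each clustering labels every subset of the data as pure or impure, and the purity dimension $\mathsf{Pur}(\mathcal H)$ is the Littlestone dimension of these labelings. We show that a deterministic learner needs at most $\mathsf{Pur}(\mathcal H)$ requests, and that every randomized learner needs at least $\mathsf{Pur}(\mathcal H)/6$ in expectation (Theorem 3.2).

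The lower bound is the less obvious direction. A Littlestone adversary presents a set of its own choice, whereas our teacher can only mention the learner's clusters. There may also be $\Theta(m^2)$ possible requests in a round, so counting transcripts directly loses a factor of $\log m$. We show that a disagreement about any one set can be expressed by one of at most three requests, and that this short list does not depend on the target.

**A lower bound for every class.** If all clusterings in $\mathcal H$ have at most $k$ clusters, we prove that
$$2^{\mathsf{Pur}(\mathcal H)}\le|\mathcal H|\le (k^2+k)^{\mathsf{Pur}(\mathcal H)}$$
(Theorem 3.6). Hence no structure in a class can improve on the bound $\log_2|\mathcal H|$ by more than a factor of $O(\log k)$, and some classes attain this factor. Equivalence queries behave differently, since there are arbitrarily large classes of Littlestone dimension 1.

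**The agnostic case.** Suppose that the best clustering in $\mathcal H$ contradicts $\mathsf{OPT}$ of the requests. For every constant $c>2$, we bound the number of requests by $c\cdot\mathsf{OPT}+O(\mathsf{Pur}(\mathcal H))$ (Theorem 4.1). No constant below 2 is possible.

**Approximate merge requests.** A person may ask to merge two clusters that are only mostly about the same topic. In the *$\eta$-merge model*, a merge is allowed when an $\eta$-fraction of each cluster lies in a common target cluster. Counting hypotheses no longer suffices: two clusters separated by a line in the plane need $O(\log m)$ exact requests, but can need $\Omega(m)$ approximate ones.

We identify the obstruction, which we call the *outlier number* $s$. For every constant $\eta\in(1/2,1)$, the worst case over data sets lies between $s+\mathsf{Pur}$ and $s\cdot\mathsf{Pur}$, up to constants and logarithmic factors (Theorem 5.2). The main step is to show that, along a long sequence of approximate merges, only $O(\log m)$ of them need to be valid for a point to remain in the majority of its cluster.

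All our bounds concern the number of requests. We do not claim polynomial running time for succinctly described classes.

### 1.2 Further Related Work

Efficient split-and-merge algorithms are known for intervals and disjunctions (Balcan and Blum, 2008), for rectangles in fixed dimension (Awasthi and Zadeh, 2010), and for certain linear classes (Lelkes and Reyzin, 2015). The last paper also proves cryptographic hardness results. Awasthi and Zadeh studied noisy merges for intervals. We use the definition of $\eta$-merges from Awasthi, Balcan and Voevodski (2017), who give local algorithms under a stability assumption on the data. We know of no earlier bound for general classes in that model.

The model is patterned on equivalence queries (Angluin, 1988). See Chase and Freitag (2020) and Braverman et al. (2026) for the role of the Littlestone dimension there. The abstract dimension of Balcázar, Castro and Guijarro (2002) applies to general query protocols, but determines their complexity only up to a factor of order $\log|\mathcal H|$, which in our model is the entire range. The outlier number is an analogue for partitions of the star number of Hanneke and Yang (2015).

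Several of our tools come from earlier work. Building a proposal by greedy merging appears in the halving argument of Emamjomeh-Zadeh and Kempe (2017). Algorithm 1 combines it with Littlestone's Standard Optimal Algorithm, in the one-sided form used by Ahmadi, Yang and Zhang (2024). Our lower bound simulates a learner while guessing the rounds in which it errs, as in Ben-David, Pál and Shalev-Shwartz (2009). It also guesses feedback that the simulator cannot see, as in Auer and Long (1999) and Ahmadi, Yang and Zhang (2024). Section 4 uses the weighted version spaces of Cesa-Bianchi et al. (1996) and Auer and Long (1999).

## 2 Model and Preliminaries

### 2.1 Interactive Clustering

Let $X$ be a set of $m$ points. A *clustering* is a partition of $X$, and we call its parts *blocks*. A set $S\subseteq X$ is *$h$-pure* if it is contained in one block of the clustering $h$. The learner knows $X$ and a nonempty class $\mathcal H$ of clusterings, which contains the target $h^\star$.

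**Requests.** In each round the learner proposes a clustering $P$, which need not belong to $\mathcal H$ and may have any number of blocks. There are two kinds of request against $P$.

- $\mathsf{split}(A)$, for a block $A\in P$, is *valid for $h$* if $A$ is not $h$-pure.
- $\mathsf{merge}(A,B)$, for distinct blocks $A,B\in P$, is *valid for $h$* if $A\cup B$ is $h$-pure.

Some request is valid for $h$ exactly when $P\ne h$. If $P=h^\star$, the interaction ends. Otherwise the teacher issues any request that is valid for $h^\star$.

**Request complexity.** Let $Q(\mathcal H)$ be the smallest worst-case number of requests achieved by a deterministic learner. Let $R(\mathcal H)$ be the corresponding expected number for randomized learners, where the target is fixed in advance and the teacher sees each proposal before answering. Clearly $R(\mathcal H)\le Q(\mathcal H)$, and neither quantity decreases when the class is enlarged.

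### 2.2 Classical Littlestone Dimension

Let $\mathcal F$ be a class of functions from a set $Z$ to $\{+,-\}$. Consider a complete binary tree whose internal nodes carry elements of $Z$, with the two edges below each node labeled $+$ and $-$. The tree is *shattered* by $\mathcal F$ if, for every root-to-leaf path, some $f\in\mathcal F$ gives each node on the path the label of the edge by which the path leaves it. The *Littlestone dimension* of $\mathcal F$ is the largest depth of a shattered tree. The empty class has dimension $-1$.

## 3 The Purity Dimension

A natural first attempt is to let a clustering label *pairs* of points as together or apart. This fails because a split request hides the pair that justifies it. Consider the $m$ clusterings $\{\{x\},X\setminus\{x\}\}$. As labelings of pairs they have Littlestone dimension at most 2, since one separated pair leaves two candidates for $x$. Yet they require $\Omega(\log m)$ requests, by Theorem 3.6 below. We therefore label sets of all sizes.

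**Definition 3.1 (Purity dimension).** View a clustering $h$ as the function on subsets of $X$ with $h(S)=+$ if $S$ is $h$-pure and $h(S)=-$ otherwise. The *purity dimension* $\mathsf{Pur}(\mathcal H)$ is the Littlestone dimension of $\mathcal H$ as a class of such functions.

**Theorem 3.2 (Optimal number of requests).** *For every nonempty class $\mathcal H$ of clusterings,*
$$\tfrac16\,\mathsf{Pur}(\mathcal H)\le R(\mathcal H)\le Q(\mathcal H)\le\mathsf{Pur}(\mathcal H).$$

Theorem 3.3 gives the first inequality and Theorem 3.5 gives the last.

**Theorem 3.3 (Lower bound part of Theorem 3.2).** *Let $D=\mathsf{Pur}(\mathcal H)$. There are a distribution over targets and a teacher against which the number $q$ of requests received by any learner satisfies $\mathbb E[12^{-q}]\le(5/8)^D$. In particular, $\mathbb E[q]\ge D/6$.*

*Proof sketch.* The target follows a uniformly random path in a shattered tree. The teacher finds the first set on this path that the proposal labels incorrectly, and answers using the following lemma.

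**Lemma 3.4 (Three requests suffice).** *For every clustering $P$ and nonempty $S\subseteq X$, there is a list $L(P,S)$ of at most three requests against $P$ such that, for every clustering $h$ with $h(S)\ne P(S)$, some request in the list is valid for $h$.*

A simulator can then recover the path by guessing where the learner errs and which entry of the list the teacher uses. If there are few requests, these guesses are right too often for a uniformly random path. Appendix A.1 gives the full proof. ∎

For the upper bound, let $V\subseteq\mathcal H$ be nonempty, and write $V^{S,y}=\{h\in V: h(S)=y\}$. Call $S$ *safe for $V$* if $\mathsf{Pur}(V^{S,-})<\mathsf{Pur}(V)$. A split request on a safe set lowers the dimension by definition. A merge request whose union is unsafe lowers it as well, so it is enough to merge greedily for as long as the result is safe.

> **Algorithm 1: Standard Optimal Clustering**
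>
> Initialize $V\leftarrow\mathcal H$. In each round:
> 1. Start from the partition into singletons. While two blocks have a union that is safe for $V$, replace them by their union.
> 2. Propose the resulting clustering.
> 3. On $\mathsf{split}(A)$, set $V\leftarrow V^{A,-}$. On $\mathsf{merge}(A,B)$, set $V\leftarrow V^{A\cup B,+}$.

**Theorem 3.5 (Upper bound part of Theorem 3.2).** *Algorithm 1 receives at most $\mathsf{Pur}(\mathcal H)$ requests.*

The proof is in Appendix A.2. We next compare the purity dimension with the size of the class.

**Theorem 3.6 (Large classes are hard).** *If every clustering in $\mathcal H$ has at most $k$ blocks, where $k\ge2$, then $2^{\mathsf{Pur}(\mathcal H)}\le|\mathcal H|\le(k^2+k)^{\mathsf{Pur}(\mathcal H)}$. Consequently,*
$$\frac{\log_2|\mathcal H|}{6\log_2(k^2+k)}\le R(\mathcal H)\le Q(\mathcal H)\le\log_2|\mathcal H|.$$

*Proof sketch.* Suppose that every set is pure for almost all or almost none of the clusterings in a subclass. The maximal sets of the first kind then form a partition, and more than half of the subclass equals this partition. Hence every subclass with at least two members is divided reasonably evenly by some set. See Appendix A.3. ∎

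**Remark 3.7 (Comparison with previous results).** The bound of Algorithm 1 never exceeds the earlier bound $\log_2|\mathcal H|$, and it can be smaller by the full factor $\Theta(\log k)$. For $1\le r\le m/4$, consider the clusterings with at least $m-r$ blocks, so that $k=m$. This class has purity dimension $r$ and at least $(m/2)^r$ members (Appendix A.4).

## 4 Agnostic Setting

We now let the teacher issue arbitrary requests. This covers a teacher who makes mistakes, as well as a target outside $\mathcal H$. After $T$ requests, let $\mathsf{OPT}$ be the minimum, over $h\in\mathcal H$, of the number of these requests that are invalid for $h$.

The learner keeps a multiset of *experts*. An expert is a pair $(V,j)$, where $V\subseteq\mathcal H$ is nonempty and $j$ counts the requests that the expert has chosen to disbelieve. For a parameter $\gamma\in(0,1)$, its weight is $\gamma^{-2\mathsf{Pur}(V)}(1-\gamma)^j$. The expert *predicts* $+$ on $S$ if $S$ is safe for $V$, and $-$ otherwise.

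> **Algorithm 2: Agnostic Interactive Clustering**
>
> Start with the single expert $(\mathcal H,0)$. In each round:
> 1. Start from singletons. While there are two blocks on whose union at least half of the weight predicts $+$, unite them. Propose the result.
> 2. Read $\mathsf{split}(A)$ as the labeled set $(S,y)=(A,-)$, and $\mathsf{merge}(A,B)$ as $(S,y)=(A\cup B,+)$.
> 3. Replace each expert $(V,j)$ that did not predict $y$ on $S$ by $(V,j+1)$ and, if $V^{S,y}\neq\emptyset$, also by $(V^{S,y},j)$.

**Theorem 4.1.** *Whenever Algorithm 2 has received $T$ requests,*
$$T\le\frac{2}{(1-\gamma)^2}\,\mathsf{OPT}+\frac{4\ln(1/\gamma)}{\gamma(1-\gamma)}\,\mathsf{Pur}(\mathcal H).$$

The proof is in Appendix B. In particular, if the fraction of wrong requests is at most a constant below $1/2$, a suitable $\gamma$ gives $T=O(\mathsf{Pur}(\mathcal H))$.

**Remark 4.2.** The second term is necessary by Theorem 3.3. The coefficient of $\mathsf{OPT}$ cannot be below 2 for any class with two distinct members $h,h'$. Every proposal differs from one of them, so the teacher can keep issuing requests that are valid for $h$ or for $h'$. This keeps $\mathsf{OPT}\le T/2$ forever.

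## 5 Approximate Merge Requests

We return to targets in $\mathcal H$ and fix $\eta\in(1/2,1)$. The request $\mathsf{merge}(A,B)$ is *$\eta$-valid for $h$* if some block $C$ of $h$ satisfies
$$|A\cap C|\ge\eta|A|\quad\text{and}\quad|B\cap C|\ge\eta|B|.$$
A split request is $\eta$-valid when it is valid. As before, an $\eta$-valid request exists exactly when the proposal differs from the target. The teacher may now issue any such request, and the learner must still find the target exactly. We write $Q_\eta$ and $R_\eta$ for the resulting complexities.

Such a teacher can overlook a single misplaced point in a large block. The next definition measures how many candidates for that point there can be.

**Definition 5.1 (Outlier number).** A set $S\subseteq X$ with $|S|\ge2$ is an *outlier set* if, for every $x\in S$, there is $h\in\mathcal H$ for which $S\setminus\{x\}$ is pure and $S$ is not. The *outlier number* $s(\mathcal H)$ is the largest size of an outlier set, or 1 if there is none.

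Our characterization concerns the worst case over data sets. A *hereditary family* assigns a class $\mathcal H_X$ to each finite subset $X$ of a domain, in such a way that restricting a member of $\mathcal H_X$ to a nonempty $Y\subseteq X$ gives a member of $\mathcal H_Y$. The standard example is that of Balcan and Blum: $\mathcal H_X$ consists of the clusterings with at most $k$ blocks, each of the form $c\cap X$ for a concept $c\in\mathcal C$. Write $Q_\eta(m)$, $R_\eta(m)$, $D(m)$ and $s(m)$ for the suprema of $Q_\eta$, $R_\eta$, $\mathsf{Pur}$ and $s$ over the nonempty classes $\mathcal H_X$ with $|X|\le m$. Finally, put
$$\lambda=\frac{\eta}{1-\eta}>1,\qquad \ell=1+\lfloor\log_\lambda m\rfloor .$$

**Theorem 5.2 (Characterization under approximate merges).** *For every hereditary family of clusterings with at most $k$ blocks, where $k\ge2$,*
$$\max\left\{\frac{D(m)}6,\ \frac{(1-\eta)\,s(m)}4-\frac12\right\}\le R_\eta(m)\le Q_\eta(m)\le 2\,\ell\,\ln(k^2+k)\cdot s(m)\,D(m).$$

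For constant $\eta$, a family can therefore be clustered with $\mathrm{poly}(k,\log m)$ requests if and only if both $D(m)$ and $s(m)$ are $\mathrm{poly}(k,\log m)$. We treat the two directions in turn and combine them in Appendix C.3.

### 5.1 Lower bound

For $r\ge1$ and $s\ge3$, take $r$ disjoint groups of $s$ points. Let $\mathcal G_{r,s}$ consist of the $s^r$ clusterings that divide each group into two blocks, a single *outlier* and the remaining $s-1$ points.

**Theorem 5.3.** $R_\eta(\mathcal G_{r,s})\ge r\left(\frac{(1-\eta)s}{4}-\frac12\right)$.

*Proof sketch.* If the learner keeps a group whole, the teacher asks to split it. Otherwise the teacher asks to merge two of its pieces. This request is $\eta$-valid unless one of the two pieces is small and contains the outlier, so each proposal tests only a constant number of candidates. See Appendix C.1. ∎

### 5.2 Upper bound

Our learner carries out in advance every merge that almost all remaining clusterings would allow.

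> **Algorithm 3: Clustering with Approximate Merges**
>
> Initialize $V\leftarrow\mathcal H$ and $\varepsilon\leftarrow 1/(2\ell\, s(\mathcal H))$. In each round:
> 1. Start from singletons. While there are blocks $A,B$ such that $\mathsf{merge}(A,B)$ is $\eta$-valid for more than a $1-\varepsilon$ fraction of $V$, unite them.
> 2. Propose the resulting clustering.
> 3. Remove from $V$ every clustering for which the teacher's request is not $\eta$-valid.

**Theorem 5.4.** *For every class $\mathcal H$ on at most $m$ points, Algorithm 3 receives at most $2\,\ell\,s(\mathcal H)\ln|\mathcal H|$ requests.*

*Proof sketch.* A merge request removes at least an $\varepsilon$ fraction of $V$ by construction. The difficulty is with split requests. A block may be the result of $m-1$ merges, each of which tolerates stray points and fails for part of $V$. The following lemma shows that these errors stay under control.

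**Lemma 5.5 (Proposed blocks are often pure).** *Every block proposed by Algorithm 3 is pure for at least half of $V$.*

We first show that the purity of a block is decided by at most $s(\mathcal H)$ of its points. For each of them, we then find at most $\ell$ merges whose validity forces the point to lie in the majority of the block. A union bound completes the argument, which is given in Appendix C.2. ∎

**Remark 5.6 (Examples and tightness).** Let $\eta$ be constant. If the $k$ clusters are axis-parallel boxes in $\mathbb R^d$, then $O(kd^2\log^2m)$ requests suffice. Two linearly separable clusters in the plane can require $\Omega(m)$. Both ends of the range in Theorem 5.2 occur up to logarithmic factors, so the gap cannot be closed using $s$ and $D$ alone. Appendix C.4 verifies these statements.

## 6 Discussion and Future Research

**The exact constant.** Appendix A.4 gives a class with $Q=1$ and purity dimension 2, so Theorem 3.2 cannot be turned into an equality. The largest possible ratio between the two lies between 2 and 6, and we have not determined it.

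**More permissive merges.** Our analysis uses $\eta>1/2$ to give each block at most one majority. We do not know whether Theorem 5.2 extends to $\eta\le1/2$. It would also be interesting to find a single parameter that determines $Q_\eta(\mathcal H)$ up to a constant on each fixed data set.

**Few proposed clusters.** Our learners may propose many more than $k$ blocks, and Balcan and Blum (2008) showed that this is sometimes necessary. A constant-factor characterization under a limit on the number of proposed blocks remains open.

## A Supplementary Materials for Section 3

### A.1 Proofs of Lemma 3.4 and Theorem 3.3

Fix an ordering of the subsets of $X$, to be used for breaking ties.

*Proof of Lemma 3.4.* Suppose first that $P(S)=+$. Let $A$ be the block of $P$ containing $S$, and let the list consist of $\mathsf{split}(A)$. If $S$ is not $h$-pure, then neither is $A$.

Suppose next that $P(S)=-$. Let $A,B$ be the first two blocks of $P$ that meet $S$, and take the list
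$$\mathsf{split}(A),\quad\mathsf{split}(B),\quad\mathsf{merge}(A,B).$$
Let $S$ lie in the block $C$ of $h$. If neither split is valid, then $A$ and $B$ are $h$-pure. Both meet $C$, so both lie in $C$, and the merge is valid. ∎

**Theorem 3.3** (Restated). *There are a distribution over targets and a teacher such that every learner has $\mathbb E[12^{-q}]\le(5/8)^D$ and $\mathbb E[q]\ge D/6$, where $D=\mathsf{Pur}(\mathcal H)$.*

*Proof.* Fix a shattered tree of depth $D$. Its sets are nonempty, since each is impure for some clustering. For $y\in\{+,-\}^D$, let $S_1,\dots,S_D$ be the sets on the path $y$, and choose $h_y\in\mathcal H$ with $h_y(S_i)=y_i$ for all $i$. The set $S_i$ depends only on $y_1,\dots,y_{i-1}$. The target is $h_y$ for a uniformly random $y$.

**The teacher.** Given a proposal $P$, the teacher finds the least $i$ with $P(S_i)\ne y_i$ and issues the first valid request in $L(P,S_i)$. If there is no such $i$ but $P\ne h_y$, it issues the first valid request in some fixed order.

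This teacher does not depend on the learner. By conditioning on the learner's random bits, we may assume that the learner is deterministic. Let $q(y)$ be the number of requests it receives on the target $h_y$.

**The simulator.** Consider the following random process, which has no access to $y$. It runs the learner and keeps a string $z$, initially empty, which describes a path from the root. Let $P$ denote the learner's current proposal. While $|z|<D$, the process takes one of two steps.

1. If $P$ agrees with $z$ on all sets along the path, let $S$ be the set at the node reached by $z$. The process appends $P(S)$ to $z$ with probability $4/5$, and the opposite label with probability $1/5$.
2. Otherwise, let $S$ be the first set along the path on which $P$ and $z$ disagree. The process gives the learner a uniformly random request from $L(P,S)$ and obtains a new proposal.

When $|z|=D$, the process outputs $z$. It has no output if it runs forever or if the learner fails to answer. Let $\pi(y)$ be the probability that it outputs $y$, so that $\sum_y\pi(y)\le1$.

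**Following a real interaction.** Fix $y$ with $q(y)<\infty$. Consider the execution in which step 1 always appends the next label of $y$, and step 2 always picks the request that the teacher would issue for the target $h_y$. The latter choice is available: $z$ is a prefix of $y$, so the first disagreement along $z$ is also the first along $y$.

This execution reproduces the real sequence of proposals. The last of these is $h_y$, which agrees with the whole path. Hence the execution outputs $y$ after taking step 2 at most $q(y)$ times.

Once step 1 appends an opposite label, the current proposal disagrees with $z$. That proposal is therefore not $h_y$, and no further label is appended until it has been replaced. So at most $q(y)$ opposite labels are appended. Each has probability $\frac45\cdot\frac14$, and we obtain
$$\pi(y)\ge(4/5)^D\,4^{-q(y)}\,3^{-q(y)}.$$
This also holds when $q(y)=\infty$, with the right side read as zero. Averaging over the $2^D$ paths gives $\mathbb E[12^{-q}]\le(5/8)^D$.

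By Jensen's inequality, $\mathbb E[q]\ge D\ln(8/5)/\ln12$. This is at least $D/6$ because $(8/5)^6>12$. ∎

### A.2 Proof of Theorem 3.5

We use the standard property of the Littlestone dimension.

**Lemma A.1.** *For every nonempty $V\subseteq\mathcal H$ and every $S\subseteq X$, at least one of $V^{S,+}$ and $V^{S,-}$ has smaller purity dimension than $V$. In particular, if $S$ is unsafe for $V$, then $\mathsf{Pur}(V^{S,+})<\mathsf{Pur}(V)$.*

*Proof.* Otherwise both classes shatter trees of depth $\mathsf{Pur}(V)$. Placing these trees below a root labeled $S$ gives a deeper tree shattered by $V$, a contradiction. ∎

**Theorem 3.5** (Restated). *Algorithm 1 receives at most $\mathsf{Pur}(\mathcal H)$ requests.*

*Proof.* A singleton $S$ is safe, since $V^{S,-}$ is empty. Hence every proposed block is safe, and a split request lowers $\mathsf{Pur}(V)$. The union of any two proposed blocks is unsafe, so a merge request lowers $\mathsf{Pur}(V)$ by Lemma A.1. The target is never removed from $V$, so $\mathsf{Pur}(V)\ge0$ throughout. ∎

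### A.3 Proof of Theorem 3.6

**Lemma A.2 (A balanced set exists).** *Let $V$ be a class of at least two clusterings, each with at most $k$ blocks, where $k\ge2$. Put $\delta=1/(k^2+k)$. Then some $S\subseteq X$ satisfies $|V^{S,+}|\ge\delta|V|$ and $|V^{S,-}|\ge\delta|V|$.*

*Proof.* Draw $h$ uniformly from $V$, and suppose that no such set exists. Then every set is either *heavy*, meaning pure with probability above $1-\delta$, or *light*, meaning pure with probability below $\delta$.

Singletons are heavy. If two heavy sets intersect, their union is pure whenever both are. This has probability above $1-2\delta\ge\delta$, so the union is heavy. Thus the maximal heavy sets form a partition $P$ of $X$, and every pair of points from different blocks of $P$ is light.

Choose one representative from each block of $P$. If there were $k+1$ representatives, every $h\in V$ would put two of them together. By a union bound, this event has probability at most $\binom{k+1}2\delta=1/2$, a contradiction. So $P$ has at most $k$ blocks.

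If every block of $P$ is $h$-pure and no two representatives share a block of $h$, then $h=P$. Therefore
$$\Pr[h\ne P]<k\delta+\binom k2\delta=\frac12 .$$
This is impossible, because $h$ is uniform over at least two distinct clusterings. ∎

**Theorem 3.6** (Restated). *If all members of $\mathcal H$ have at most $k$ blocks, where $k\ge2$, then $2^{\mathsf{Pur}(\mathcal H)}\le|\mathcal H|\le(k^2+k)^{\mathsf{Pur}(\mathcal H)}$.*

*Proof.* Different paths of a shattered tree are realized by different clusterings, which gives the first inequality.

We prove the second by induction on $|\mathcal H|$. It is clear when $|\mathcal H|=1$. Otherwise take $S$ from Lemma A.2, and use Lemma A.1 to choose $y$ with $\mathsf{Pur}(\mathcal H^{S,y})\le\mathsf{Pur}(\mathcal H)-1$. The class $\mathcal H^{S,y}$ is a nonempty proper subclass, so
$$|\mathcal H|\le(k^2+k)\,|\mathcal H^{S,y}|\le(k^2+k)^{\mathsf{Pur}(\mathcal H)}.$$
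The bounds on $R$ and $Q$ now follow from Theorem 3.2. ∎

### A.4 Two examples

**A logarithmic gap.** Let $1\le r\le m-1$, and let $\mathcal H$ consist of the clusterings with at least $m-r$ blocks. For distinct points $x_0,\dots,x_r$, the sets $\{x_0,x_i\}$ with $1\le i\le r$ can be labeled in all $2^r$ ways. Thus $\mathsf{Pur}(\mathcal H)\ge r$.

Conversely, follow the all-$+$ path of a shattered tree of depth $d$, and maintain the finest partition in which all sets seen so far are pure. The next set is impure for some clustering consistent with the earlier ones, so it meets at least two blocks of this partition. The number of blocks therefore drops at every step. The clustering that realizes the path has at most $m-d$ blocks, which gives $d\le r$.

If $r\le m/4$, fix $r$ points and pair them with distinct partners among the others. This produces at least $(m/2)^r$ members of $\mathcal H$.

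**A class with $Q=1$ and $\mathsf{Pur}=2$.** On six points, take
$$h_0=aa'\,|\,bb'\,|\,cc',\quad h_1=a'\,|\,abb'\,|\,cc',\quad h_2=aa'b\,|\,b'\,|\,cc',\quad h_3=aa'\,|\,bb'\,|\,c\,|\,c'.$$
Against the proposal $h_0$, the only valid requests for $h_1,h_2,h_3$ are the splits of $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$, respectively. So one request identifies the target. On the other hand, $\{a,b\}$ is pure for exactly two of the four clusterings, and any two distinct clusterings disagree on some set. Hence the class shatters a tree of depth 2.

## B Supplementary Materials for Section 4

**Theorem 4.1** (Restated). *Whenever Algorithm 2 has received $T$ requests, $T\le\frac{2}{(1-\gamma)^2}\mathsf{OPT}+\frac{4\ln(1/\gamma)}{\gamma(1-\gamma)}\mathsf{Pur}(\mathcal H)$.*

*Proof.* Let $D=\mathsf{Pur}(\mathcal H)$. The total weight is initially $\gamma^{-2D}$.

**The weight decreases.** All experts predict $+$ on singletons. Hence at least half of the weight predicts $+$ on each proposed block, and more than half predicts $-$ on the union of any two proposed blocks. Whatever the request, the experts that are replaced carry at least half of the weight.

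For each replaced expert $(V,j)$, we have $\mathsf{Pur}(V^{S,y})<\mathsf{Pur}(V)$. This is the definition of safety when $y=-$, and Lemma A.1 when $y=+$. Its replacements therefore weigh at most $\gamma^2+(1-\gamma)=1-\gamma(1-\gamma)$ times as much as it did. So each request multiplies the total weight by at most $1-\gamma(1-\gamma)/2$.

**A heavy expert survives.** Fix $h\in\mathcal H$. There is always an expert $(V,j)$ such that $h\in V$ and $j$ is at most the number of requests so far that are invalid for $h$. Indeed, when this expert is replaced, we follow $(V^{S,y},j)$ if the request is valid for $h$, and $(V,j+1)$ otherwise. Taking the best $h$ gives
$$(1-\gamma)^{\mathsf{OPT}}\le\gamma^{-2D}\exp\!\big(-T\gamma(1-\gamma)/2\big).$$
The theorem follows by taking logarithms and using $\ln\frac1{1-\gamma}\le\frac\gamma{1-\gamma}$. ∎

## C Supplementary Materials for Section 5

### C.1 Proof of Theorem 5.3

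**Theorem 5.3** (Restated). $R_\eta(\mathcal G_{r,s})\ge r\big((1-\eta)s/4-1/2\big)$.

*Proof.* Choose the outliers $x_1,\dots,x_r$ independently and uniformly from their groups. It suffices to bound the expected number of requests for a deterministic learner.

**The teacher.** The teacher keeps a pointer $g$, initially 1. While $g\le r$, it answers a proposal $P$ by the first rule that applies.

1. If some block meets two groups, it asks to split the first such block.
2. If group $g$ is a single block, it asks to split that block.
3. Otherwise, let $A,B$ be the first two blocks inside group $g$. Say that $P$ *exposes* the points of those among $A,B$ that have size below $1/(1-\eta)$. If $x_g$ is not exposed, the teacher issues $\mathsf{merge}(A,B)$. If it is exposed, the teacher increments $g$ and considers the same proposal again.

Once $g>r$, the teacher answers in any legal way.

The splits in rules 1 and 2 are valid. In rule 3, when the merge is issued, each of $A,B$ either avoids $x_g$ or has at least $1/(1-\eta)$ points. In both cases at least an $\eta$-fraction of it lies in the large target block of group $g$. So the merge is $\eta$-valid.

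**Counting requests.** If the pointer gets stuck with positive probability, the expected number of requests is infinite, and we are done. Otherwise fix $g$ and condition on $x_1,\dots,x_{g-1}$. This determines the interaction up to the moment the pointer reaches $g$, and $x_g$ is still uniform.

Until $x_g$ is exposed, the answers do not depend on it, so the proposals follow a fixed sequence. Each proposal exposes at most $2/(1-\eta)$ points of the group. Put $u=(1-\eta)s/2$. With probability at least $1-i/u$, none of the first $i$ proposals exposes $x_g$, and then at least $i$ requests are issued with the pointer at $g$. The expected number of such requests is therefore at least
$$\sum_{i\ge1}\max\{0,1-i/u\}\ \ge\ \int_0^u(1-t/u)\,dt-\frac12\ =\ \frac u2-\frac12,$$
where the inequality is the trapezoid bound for a convex function. Summing over $g$ completes the proof. ∎

### C.2 Proofs of Lemma 5.5 and Theorem 5.4

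**Lemma C.1 (Small witnesses).** *Every nonempty $A\subseteq X$ has a nonempty subset $W$ with $|W|\le s(\mathcal H)$ such that $h(W)=h(A)$ for all $h\in\mathcal H$.*

*Proof.* Let $W$ be a minimal nonempty subset of $A$ with $h(W)=h(A)$ for all $h\in\mathcal H$. We may assume $|W|\ge2$. For each $x\in W$, minimality gives some $h\in\mathcal H$ with $h(W\setminus\{x\})\ne h(W)$. Subsets of pure sets are pure, so $W\setminus\{x\}$ is $h$-pure and $W$ is not. Thus $W$ is an outlier set. ∎

Say that a block $C$ of $h$ *dominates* a nonempty set $A$ if $|A\cap C|\ge\eta|A|$. Since $\eta>1/2$, at most one block of $h$ dominates $A$. If $\mathsf{merge}(A,B)$ is $\eta$-valid for $h$, then a single block of $h$ dominates $A$, $B$ and $A\cup B$.

**Lemma C.2 (Majorities change slowly).** *Let $A\subseteq A'$ with $|A'|<\lambda|A|$. If the blocks $C$ and $C'$ of $h$ dominate $A$ and $A'$, respectively, then $C=C'$.*

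*Proof.* Otherwise $A\cap C\subseteq A'\setminus C'$. This gives $\eta|A|\le(1-\eta)|A'|$, that is, $|A'|\ge\lambda|A|$. ∎

*Proof of Lemma 5.5.* Let $A$ be a proposed block, and draw $h$ uniformly from $V$. Singletons are always pure, so assume $|A|\ge2$.

Fix $x\in A$, and let
$$\{x\}=A_0\subset A_1\subset\dots\subset A_t=A$$
be the successive blocks containing $x$ in step 1 of the algorithm. Define the *scale* of $A_i$ as $\lfloor\log_\lambda|A_i|\rfloor$, which lies in $\{0,\dots,\ell-1\}$. Call an index $i\ge1$ *marked* if $A_i$ has a larger scale than $A_{i-1}$, or if $i=t$. At most $\ell$ indices are marked.

Let $E_x$ be the event that, for every marked $i$, the merge that created $A_i$ is $\eta$-valid for $h$. The algorithm performs a merge only if it fails to be $\eta$-valid with probability below $\varepsilon$. Hence $\Pr[E_x]\ge1-\ell\varepsilon$.

Let $C_x$ be the block of $h$ containing $x$. We claim that $C_x$ dominates $A$ whenever $E_x$ holds. It certainly dominates $A_0$. Let $i$ be marked, let $j$ be the preceding marked index (or 0 if there is none), and suppose that $C_x$ dominates $A_j$. By $E_x$, some block $C'$ dominates both $A_{i-1}$ and $A_i$. No index strictly between $j$ and $i$ is marked, so $A_j$ and $A_{i-1}$ have the same scale. Therefore $|A_{i-1}|<\lambda|A_j|$, and Lemma C.2 gives $C'=C_x$. Thus $C_x$ dominates $A_i$. Since $t$ is marked, the claim follows by induction.

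Now take $W\subseteq A$ from Lemma C.1. With probability at least $1-s(\mathcal H)\,\ell\,\varepsilon=1/2$, the event $E_x$ holds for all $x\in W$. In that case the blocks $C_x$ for $x\in W$ all dominate $A$, so they coincide. Then $W$ is $h$-pure, and hence so is $A$. ∎

**Theorem 5.4** (Restated). *Algorithm 3 receives at most $2\,\ell\,s(\mathcal H)\ln|\mathcal H|$ requests.*

*Proof.* By the stopping condition in step 1, a merge request leaves at most a $1-\varepsilon$ fraction of $V$. By Lemma 5.5, a split request leaves at most half of $V$, and $1/2\le1-\varepsilon$. The target is never removed. After $T$ requests we thus have $1\le|\mathcal H|e^{-\varepsilon T}$, which gives the bound. ∎

### C.3 Proof of Theorem 5.2

The upper bound follows from Theorem 5.4 and the inequality $\ln|\mathcal H_X|\le\mathsf{Pur}(\mathcal H_X)\ln(k^2+k)$ of Theorem 3.6.

Every valid request is $\eta$-valid, so Theorem 3.3 gives $R_\eta(m)\ge D(m)/6$.

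For the remaining bound, put $s=s(m)$. The bound is negative if $s\le2$, so assume $s\ge3$. Let $S$ be an outlier set of size $s$ for some $\mathcal H_X$ with $|X|\le m$. By heredity, $\mathcal H_S$ contains $\{\{x\},S\setminus\{x\}\}$ for every $x\in S$. These clusterings form a copy of $\mathcal G_{1,s}$, and Theorem 5.3 applies. ∎

### C.4 Details for Remark 5.6

**Boxes.** Each point of an outlier set lies outside a box containing all the others. It is therefore the unique maximum or the unique minimum of the set in some coordinate, which gives $s(m)\le2d$. A block is determined by its bounding box, so $|\mathcal H_X|\le m^{2dk}$. Theorem 5.4 gives $O(kd^2\log^2m)$ requests.

**Halfplanes.** A set of $m$ points in the plane has $O(m^2)$ linearly separable bipartitions, so $O(\log m)$ exact requests suffice. If the points lie on a circle, each can be cut off from the others by a line. Then $s(m)=m$, and $R_\eta(m)=\Omega(m)$.

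**The sum is attained.** The family of all clusterings has $s(m)=m$, and $D(m)=m-1$ by Appendix A.4. Consider the learner that starts from singletons and carries out every request. Its blocks remain pure, because an $\eta$-valid merge of two pure blocks is valid. It receives at most $m-1$ requests.

**The product is attained.** Take the hereditary family formed by $\mathcal G_{r,s}$ and its restrictions, with $m=rs$. In an outlier set with at least three points, every pair is pure for some member of the class, so the set lies in one group. Hence $s(m)=s$. Also $D(m)\le\log_2|\mathcal G_{r,s}|=r\log_2s$. For $s\ge4/(1-\eta)$, Theorem 5.3 gives
$$R_\eta(m)\ge\frac{(1-\eta)\,rs}{8}\ge\frac{1-\eta}{8}\cdot\frac{s(m)\,D(m)}{\log_2 s}.$$
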